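# Sharp Sample Complexity of Bayesian Active Learning with Deep Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning reduces the number of simulator calls needed to train a deep surrogate model. Wu et al. (2023) analyze this saving for one linear random feature layer of width $d$. After $k$ queries with noise level $\sigma$, they bound the estimation error by $\mathcal O(\sigma d/\sqrt k)$ for greedy information gain and by $\mathcal O(\sigma d^2/\sqrt k)$ for random sampling. We strengthen both halves of their theorem. The greedy rate holds, and is optimal, for a random rectifier layer on top of any network with exponentially many separated unit outputs. Subexponentially many do not suffice. For random sampling, we determine the error up to constants for random linear and ReLU networks of every fixed depth and every budget $k\ge 2d$. In the original model, the error for large $k$ is $\Theta(\sigma d^{3/2}/\sqrt k)$. In sufficiently deep networks, the advantage of active learning exceeds any given power of $d$.

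## 1 Introduction

A surrogate for an expensive simulator is useful only if it can be trained from few simulations. Bayesian active learning addresses this by running the simulator where the surrogate is least certain. Wu et al. [1] do so with Latent Information Gain (LIG), the expected change in the posterior of a latent variable. Their Theorem 1 compares greedy LIG with random sampling when the last layer is learned on fixed features.

That comparison leaves two questions open. First, it consists of two upper bounds, so it does not determine how much active learning gains. Second, its feature map is a single square Gaussian matrix followed by normalization. Every direction in feature space can then be queried, and the proof relies on this. Nonlinear networks generally reach only part of the sphere.

We answer both questions. Our contributions are:

- **Optimality of greedy selection for nonlinear features.** The error is $\Theta(\sigma d/\sqrt k)$ when the last feature layer is random and the layers below satisfy a packing condition. Those layers may be trained and may have any architecture.
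- **Sharpness of the packing condition.** Its exponential size cannot be reduced to $e^{o(d)}$.
- **Matching bounds for random sampling.** We replace $\mathcal O(\sigma d^2/\sqrt k)$ by the exact order, at every budget and fixed depth, for linear and ReLU networks. The lower bounds hold for every estimator.

## 2 Related Work

**Bayesian Active Learning and Experimental Design.** Querying the point of largest predictive variance goes back to Wynn [2] and MacKay [3]. Finite-sample analyses control the determinant of the design [4] or the largest predictive variance [5]. Neither quantity alone controls the error in the latent variable. Mussmann [6] shows that a different greedy rule, which minimizes the posterior trace, is within a leverage-dependent factor of the best design. That result does not evaluate the best design. We bound the error itself, which requires showing that a network's outputs contain a well-conditioned design.

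**Deep Random Features.** Correlations in random ReLU networks evolve by the arc-cosine kernel [7, 8]. Luther and Seung [9] use this recursion to split a neuron's input into a fixed offset and a fluctuation, and observe that deep neurons are almost always on or almost always off. This mechanism underlies our ReLU lower bound. Schröder et al. [10] describe the feature covariance of deep networks with centered activations, partly conjecturally. We need uncentered activations and polynomially small eigenvalues. Our use of hypercontractivity and of nearly orthogonal high-degree components follows ideas in [11].

**Random Matrices and Concentration.** The small singular values of one Gaussian matrix are classical [12], and the corresponding limit for complex Gaussian products is known [13]. The spectral exponent in our linear case is therefore the expected one. We prove the real, finite-size estimate that we need by a leave-one-out argument. Lemma 3 uses the mean-field variational principle, in the spirit of Eldan's measure decompositions [14].

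## 3 Methodology

We use the last-layer model of [1]. A query $\theta_s$ returns
$$X_s=\langle\Psi(\theta_s),z^*\rangle+\epsilon_s ,$$
where $\Psi$ is a known normalized feature map and $z^*\in\mathbb R^d$ is unknown. Normalization uses the convention $0/0=0$.

### 3.1 Feature Maps

**Rectifier features.** A *rectifier* is a Lipschitz, non-affine function $\phi$ with $\phi'(y)+\phi'(-y)\ge c_\phi>0$ almost everywhere. Examples are ReLU, leaky ReLU, GELU, SiLU, softplus and ELU. A *backbone* is any map $H$ from the query space to some $\mathbb R^p$. For $0<r\le1$, it is *$r$-rich* if its image contains at least $e^{rd}$ unit vectors at pairwise distance at least $r$. The features are
$$\Psi(\theta)=\phi(WH(\theta))/\|\phi(WH(\theta))\|,$$
where $W\in\mathbb R^{d\times p}$ has i.i.d. standard normal entries, independent of $H$.

**Random networks.** Let $W_1,\dots,W_L$ be independent $d\times d$ standard Gaussian matrices. Set $h_0=\theta\in\mathbb R^d$, $h_l=\phi(W_lh_{l-1})$ and $\Psi=h_L/\|h_L\|$. The network is *linear* if $\phi(y)=y$ and *ReLU* if $\phi(y)=y_+$. The model in [1] is linear with $L=1$.

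### 3.2 Bayesian Active Learning

Fix $m>0$ and define
$$V_k=mI+\sum_{s\le k}\Psi(\theta_s)\Psi(\theta_s)^{\rm T},\qquad \hat z_k=V_k^{-1}\sum_{s\le k}X_s\Psi(\theta_s).$$
In the *Bayesian model*, $z^*\sim\mathcal N(0,\sigma^2I/m)$ and the noise is independent $\mathcal N(0,\sigma^2)$. The posterior is then $\mathcal N(\hat z_k,\sigma^2V_k^{-1})$. In the *fixed model*, $z^*$ is arbitrary and the noise is independent, centered and $\sigma$-subGaussian.

The LIG of a query is $\frac12\log(1+\Psi(\theta)^{\rm T}V_k^{-1}\Psi(\theta))$. Write
$$\gamma_k=\sup_\theta\Psi(\theta)^{\rm T}V_k^{-1}\Psi(\theta).$$
A rule is *greedy* if $\theta_{k+1}$ attains at least half of this supremum and is chosen without using the responses. This includes exact LIG maximization. (The appendix of [1] writes $V_k^{-2}$ in the variance. For its linear features the maximizers are the same.) *Random sampling* draws $\theta_s\sim\mathcal N(0,I)$ independently.

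### 3.3 Theoretical Analysis

"With high probability" means with probability at least $1-\delta$, for any fixed $\delta>0$ and all sufficiently large $d$. Constants may depend on $m,\phi,r,L,\delta$, but not on $d,p,k,\sigma$ or $z^*$. We state the results here in the Bayesian model. The formal statements also cover the fixed model.

**Theorem 1.** *Consider rectifier features on an $r$-rich backbone, or a random linear or ReLU network. For $k\ge d$, every greedy rule has error $\|\hat z_k-z^*\|=\Theta(\sigma d/\sqrt k)$ with high probability. No adaptive query rule and estimator achieve a smaller order.*

**Proposition 1.** *For every sequence $N=e^{o(d)}$, there are backbones with $N$ unit outputs at pairwise distance $1/\sqrt2$ and the following property. With ReLU features and $k/d\to\infty$, no query rule and estimator achieve error $\mathcal O(\sigma d/\sqrt k)$ with high probability.*

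For random sampling, let
$$\kappa(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)u}{\pi},\qquad \rho_0=0,\qquad \rho_l=\kappa(\rho_{l-1}).$$
For linear networks, put $\beta=L+1$ and $\nu=0$. For ReLU networks, put $\beta=\rho_{L-1}/(1-\rho_{L-1})$ and $\nu=(3-\beta)/2$. The sequence $\rho_l$ increases to $1$, with $\rho_2\approx0.4937$ and $\rho_3\approx0.6048$. Thus ReLU networks have $\beta<1$ for $L\le3$ and $\beta>1$ for $L\ge4$.

With $n=k/d$ and $n_*=d^\beta(\log d)^\nu$, define
$$R_k=\begin{cases}d/n,&\beta<1,\\ d\,\big((\log n)^\nu/n\big)^{1/\beta},&\beta>1,\ n\le n_*,\\ n_*/n,&\beta>1,\ n>n_*.\end{cases}$$

**Theorem 2.** *For a random linear or ReLU network and $k\ge2d$, random sampling has error $\Theta(\sigma\sqrt{R_k})$ with high probability. No estimator achieves a smaller order from these samples.*

The proofs are in Appendix A. For large $k$, the errors in units of $\sigma/\sqrt k$ are as follows.

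| Network | Greedy | Random sampling |
|---|---|---|
| Linear, $L=1$, as bounded in [1] | $\mathcal O(d)$ | $\mathcal O(d^2)$ |
| Linear, $L=1$ | $\Theta(d)$ | $\Theta(d^{3/2})$ |
| Linear, depth $L$ | $\Theta(d)$ | $\Theta(d^{1+L/2})$ |
| ReLU, $L\le3$ | $\Theta(d)$ | $\Theta(d)$ |
| ReLU, $L\ge4$ | $\Theta(d)$ | $\Theta(d^{(1+\beta)/2}(\log d)^{(3-\beta)/4})$ |

In the original model, the gain is therefore $\sqrt d$, rather than the factor $d$ suggested by the two upper bounds. For ReLU depths $4,5,6,7$, the exponent $(1+\beta)/2$ is about $1.27,\ 1.57,\ 1.89,\ 2.24$, and it grows without bound. At intermediate budgets, random sampling also has a slower rate in $k$, namely $k^{-1/(2\beta)}$ up to logarithms when $\beta>1$.

## 4 Conclusion

Greedy information gain attains the optimal estimation rate for a broad class of nonlinear features, while random sampling can lose a power of the width that grows with depth. Our analysis keeps the features fixed, requires a random last feature layer, and counts queries without the cost of optimizing the acquisition function. Fully trained features, and random networks whose depth grows with their width, remain open.

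## A Theoretical Analysis

The positive constants $c,C$ may change between lines, and $\asymp$ denotes equality up to such constants. We use the following standard facts [15–17], where $g$ is a standard Gaussian vector.

- **Gaussian concentration.** For an $\ell$-Lipschitz function of $g$, each tail at distance $t$ from the mean has probability at most $e^{-t^2/(2\ell^2)}$. A $d\times d$ standard Gaussian matrix has norm at most $3\sqrt d$, except with probability $e^{-d/2}$.
- **Bernstein.** An average of $d$ i.i.d. variables of bounded subexponential norm is within $\varepsilon\le1$ of its mean, except with probability $2e^{-cd\varepsilon^2}$.
- **Sudakov.** If $\mathcal X$ is $r$-separated, then $\mathbb E\max_{x\in\mathcal X}\langle g,x\rangle\ge cr\sqrt{\log|\mathcal X|}$.
- **Contraction.** For independent uniform signs $\xi_i$ and 1-Lipschitz functions $F_i$, $\mathbb E\sup_t\sum\xi_iF_i(t_i)\le\mathbb E\sup_t\sum\xi_it_i$, where $t$ ranges over any bounded set.
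- **Hypercontractivity.** A polynomial $Y$ of degree at most $j$ in $g$ satisfies $\|Y\|_q\le(q-1)^{j/2}\|Y\|_2$ for $q\ge2$.
- **Anderson.** Among balls of a given radius, a centered Gaussian gives the most mass to the centered ball.

For nonzero $P\succeq0$, we also have
$$\mathbb P(g^{\rm T}Pg\le\delta^2\operatorname{tr}P)\le2\delta,\tag{1}$$
$$\mathbb E(g^{\rm T}Pg)^{-1}\le(\operatorname{tr}P-2)^{-1}\quad\text{if }P\preceq I\text{ and }\operatorname{tr}P>2.\tag{2}$$
Both follow from $\mathbb Ee^{-tg^{\rm T}Pg}=\det(I+2tP)^{-1/2}$. For (1), bound the determinant below by $2t\operatorname{tr}P$ and apply Markov's inequality with $t=1/(2\delta^2\operatorname{tr}P)$. For (2), bound it below by $(1+2t)^{\operatorname{tr}P}$ and integrate over $t>0$.

### A.1 Sample Efficiency of Greedy Selection

The error is governed by $T_k=\operatorname{tr}V_k^{-1}$. All lemmas are proved in A.3.

**Lemma 1.** *Every design has $T_k\ge d^2/(md+k)$. In the fixed model, with queries independent of the noise,*
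$$\|\hat z_k-z^*\|\le\sigma\sqrt{T_k/\delta}+m\|z^*\|T_k$$
*with probability at least $1-\delta$. In the Bayesian model, for any adaptive rule and any estimator $\tilde z$,*
$$\mathbb P\big(\|\hat z_k-z^*\|>\sigma\sqrt{T_k/\delta}\big)\le\delta,\qquad \mathbb P\big(\|\tilde z-z^*\|\le\delta\sigma\sqrt{T_k}\big)\le2\delta .$$

**Lemma 2.** *Every greedy rule satisfies $\gamma_k\le Cd/k$ for all $k\ge1$.*

Lemma 2 is the usual determinant argument on doubling intervals. The main task is to prove $T_k\le Cd\gamma_k$. We find a query distribution that controls most coordinates, and handle the remaining ones by a uniform bound for sparse vectors.

Call a random vector $x$ with $\|x\|\in\{0,1\}$ *$\rho$-regular with axis $a$* if $\|a\|=1$, $0\le\rho\le1-c$, and two independent copies satisfy
$$\|x\|=1,\qquad|\langle x,a\rangle-\sqrt\rho|\le Cd^{-1/4},\qquad|\langle x,x'\rangle-\rho|\le Cd^{-1/4},\tag{3}$$
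except with probability $Ce^{-c\sqrt d}$. Below, $\mathcal X$ denotes an $r$-separated set of $\lceil e^{rd}\rceil$ unit vectors.

**Lemma 3.** *The set $\mathcal X$ supports a regular distribution, with constants depending only on $r$.*

**Lemma 4.** *Let $x$ be $\rho$-regular with axis $a$, and let $W$ be an independent standard Gaussian matrix with rows $w_1,\dots,w_d$. Put*
$$M=\mathbb E_x\,\phi(Wx)\phi(Wx)^{\rm T},\qquad\zeta_i=\langle w_i,a\rangle,$$
$$t_i=-\zeta_i\sqrt{\rho/(1-\rho)},\qquad D_i=(1+|t_i|)^3e^{t_i^2/2}.$$
*With probability $1-o(1)$, we have $\max_iD_i\le d^C$ and the following.*

*(a) For a rectifier $\phi$ and fixed $B$, $M\succeq c\operatorname{diag}(\mathbf 1\{|\zeta_i|\le B\})-I/d$, where $c$ may depend on $B$.*

*(b) For ReLU, $M\succeq c\operatorname{diag}(1/D_i)$, and $M_{ii}\le C/D_i$ whenever $t_i\ge0$.*

**Lemma 5.** *For a rectifier $\phi$, there are constants $\alpha,c,C_0>0$ such that the following holds with probability $1-o(1)$. Every $x\in\mathcal X$ has $\|\phi(Wx)\|\le C_0\sqrt d$, and every $v$ with at most $\alpha d$ nonzero entries has*
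$$\max_{x\in\mathcal X}|\langle v,\phi(Wx)\rangle|\ge c\sqrt d\,\|v\|.$$

**Lemma 6.** *In a random ReLU network, let $x=h_{L-1}(\theta)/\|h_{L-1}(\theta)\|$ with $\theta\sim\mathcal N(0,I)$. With probability $1-o(1)$ over the first $L-1$ layers, $h_{L-1}$ is $r$-rich for some $r=r(L)>0$, and $x$ is $\rho_{L-1}$-regular. With probability $1-o(1)$ over all layers,*
$$\mathbb P_x\big(\|(W_Lx)_+\|^2<d/4\big)\le Ce^{-c\sqrt d}.$$

**Theorem 1 (Formal statement).** *Consider rectifier features on an $r$-rich backbone, or a random linear or ReLU network. With probability $1-o(1)$ over the weights, all greedy rules and all $k\ge1$ satisfy*
$$\frac{d^2}{md+k}\le T_k\le\frac{Cd^2}{k}.$$
*For each $k\ge d$, the greedy error is, with high probability, at most $C\sigma d/\sqrt k$ in the Bayesian model and at most $C(\sigma d/\sqrt k+\|z^*\|d^2/k)$ in the fixed model. In the Bayesian model, any adaptive rule and estimator have error at least $c\sigma d/\sqrt k$ with high probability.*

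*Proof of Theorem 1.* By Lemmas 1 and 2, it suffices to prove $T_k\le Cd\gamma_k$. A linear network almost surely reaches the whole sphere. Then $\gamma_k=\|V_k^{-1}\|$ and the claim follows. By Lemma 6, only the case of a rich backbone remains.

Choose $\mathcal X$ in the image of $H$, and let $M$ correspond to the distribution from Lemma 3. Take $\alpha$ from Lemma 5, and choose $B$ with $\mathbb P(|\zeta_1|>B)\le\alpha/2$. With probability $1-o(1)$, the set $S=\{i:|\zeta_i|>B\}$ has at most $\alpha d$ elements, and the conclusions of Lemmas 4(a) and 5 hold.

For $x\in\mathcal X$, the vector $f=\phi(Wx)$ is a feature vector multiplied by at most $C_0\sqrt d$. Hence
$$f^{\rm T}V_k^{-1}f\le C_0^2d\gamma_k,\qquad\operatorname{tr}(V_k^{-1}M)\le C_0^2d\gamma_k.\tag{4}$$
Split an arbitrary $v\in\mathbb R^d$ by coordinates as $v_S+v_{S^c}$. Lemma 5, (4) and Cauchy–Schwarz give
$$c\sqrt d\,\|v_S\|\le\max_{x\in\mathcal X}|\langle v-v_{S^c},\phi(Wx)\rangle|\le C_0\sqrt d\Big(\sqrt{\gamma_k\,v^{\rm T}V_kv}+\|v_{S^c}\|\Big).$$
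Lemma 4(a) gives $\|v_{S^c}\|^2\le C(v^{\rm T}Mv+\|v\|^2/d)$. Combining these bounds and absorbing the last term for large $d$, we obtain
$$I\preceq C(\gamma_kV_k+M).$$
Taking the trace against $V_k^{-1}$ and using (4) yields $T_k\le Cd\gamma_k$. ∎

*Proof of Proposition 1.* Let the outputs be $\frac{\sqrt3}2e_0+\frac12e_j$ for $1\le j\le N$, where $e_0,\dots,e_N$ are orthonormal. Fix $B>0$, let $G$ be standard normal, and put $q=\mathbb P(G>B)$ and $S=\{i:\langle w_i,e_0\rangle<-B\}$. For each output $x$,
$$\mathbb E\big[\mathbf 1_{i\in S}\langle w_i,x\rangle_+^2\big]\le\tfrac q4\,\mathbb E(G-\sqrt3B)_+^2\le\tfrac q8e^{-3B^2/2}.$$
Apply Bernstein's inequality and a union bound over the $e^{o(d)}$ outputs. With probability $1-o(1)$, we have $|S|\ge qd/2$, and every output satisfies
$$\|(Wx)_+\|^2\ge\tfrac d4,\qquad\sum_{i\in S}\langle w_i,x\rangle_+^2\le\tfrac{dq}4e^{-3B^2/2}.$$
Every design then has
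$$T_k\ge\sum_{i\in S}\frac1{(V_k)_{ii}}\ge\frac{|S|^2}{\sum_{i\in S}(V_k)_{ii}}\ge\frac{q^2d^2/4}{md+kqe^{-3B^2/2}}.$$
Since $k/d\to\infty$, this gives $kT_k/d^2\ge(1-o(1))qe^{3B^2/2}/4$. The right side can be made arbitrarily large by choosing $B$. Lemma 1 finishes the proof. ∎

### A.2 Sample Efficiency of Random Sampling

Let $\Sigma=\mathbb E_\theta\Psi(\theta)\Psi(\theta)^{\rm T}$ and $\bar T_k=\operatorname{tr}(mI+k\Sigma)^{-1}$.

**Lemma 7.** *Conditionally on the network, random sampling satisfies $\mathbb ET_k\le(1+1/m)\bar T_k$ and $\mathbb E[1/T_k]\le1/\bar T_k$.*

For a $d\times d$ matrix $A\succeq0$, let $N_A(\lambda)=\operatorname{tr}\lambda(A+\lambda I)^{-1}$. For real $j$ with $\dim\ker A<j<d$, let $\lambda_j(A)$ be the unique positive solution of $N_A(\lambda)=j$.

**Lemma 8.** *Let $A\succ0$ be fixed, let $W$ be a $d\times d$ standard Gaussian matrix, and let $3\le j\le d/2$. Then*
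$$\mathbb E\frac{\lambda_j(WAW^{\rm T})}{\lambda_j(A)}\le j+1,\qquad\mathbb E\frac{\lambda_j(A)}{\lambda_j(WAW^{\rm T})}\le\frac1{j-2}.$$

**Theorem 2 (Formal statement).** *For a random linear or ReLU network and each $k\ge2d$, random sampling satisfies $T_k\asymp R_k$ with high probability. With high probability, the error of $\hat z_k$ is at most $C\sigma\sqrt{R_k}$ in the Bayesian model and at most $C(\sigma\sqrt{R_k}+\|z^*\|R_k)$ in the fixed model. In the Bayesian model, any estimator has error at least $c\sigma\sqrt{R_k}$ with high probability.*

*Proof of Theorem 2.* By Lemmas 1 and 7 and Markov's inequality, it suffices to show that $\bar T_k\asymp R_k$ with high probability.

**Linear networks.** Let $A=d^{-L}(W_L\cdots W_1)(W_L\cdots W_1)^{\rm T}$, with eigenvalues $a_i$. With probability $1-o(1)$, we have $\|A\|\le9^L$ and $\operatorname{tr}A\ge d/2$. The latter holds by a union bound, since each column of $W_L\cdots W_1$ has squared norm distributed as a product of $L$ independent $\chi_d^2$ variables.

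In an eigenbasis of $A$, the matrix $\Sigma$ is diagonal, with $\Sigma_{ii}=\mathbb E[a_ig_i^2/\sum_la_lg_l^2]$. This is at least $a_i/(9^Ld)$. Dropping $l=i$ from the denominator and applying (2) bounds it above by $a_i/(d/2-3\cdot9^L)$. Therefore
$$\bar T_k\asymp N_A(1/n).$$

Apply Lemma 8 to each layer, starting from $\lambda_j(I)=j/(d-j)$. For each $j\in[3,d/2]$, Markov's inequality gives $\lambda_j(A)\asymp(j/d)^{L+1}$ with high probability. Also, $N_A(\lambda)$ increases and $N_A(\lambda)/\lambda$ decreases in $\lambda$. Changing $\lambda$ by a constant factor therefore changes $N_A$ by at most that factor.

If $n\le n_*$, then $R_k=dn^{-1/(L+1)}$ lies in $[1,d]$. Choose $j\in[3,d/2]$ nearest to $R_k$. Then $\lambda_j(A)\asymp1/n$, so $N_A(1/n)\asymp j\asymp R_k$.

If $n>n_*$, the previous case and monotonicity give
$$cn_*\le n_*N_A(1/n_*)\le nN_A(1/n)\le\operatorname{tr}A^{-1}.$$
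It remains to bound the last trace. The norm of a column of $W_l^{-1}$ is the reciprocal distance from one row of $W_l$ to the span of the others. By rotation invariance, for fixed $y$ the norm $\|W_l^{-1}y\|$ has the law of $\|y\|/|G_l|$, with $G_l$ standard normal. For an independent Gaussian vector $g$, it follows that $g^{\rm T}A^{-1}g$ has the law of $d^L\|g\|^2/\prod_lG_l^2$, with independent factors. This is at most $Cd^{L+1}$ with high probability. By (1), $\operatorname{tr}A^{-1}\le Cd^{L+1}=Cn_*$ with high probability.

**ReLU networks.** Condition on the first $L-1$ layers and apply Lemmas 6 and 4(b). With probability $1-o(1)$, we have $\Sigma\succeq M/(9d)$ and $\Sigma_{ii}\le4M_{ii}/d+Ce^{-c\sqrt d}$. The exponential term is negligible because $D_i\le d^C$. Using $(V^{-1})_{ii}\ge1/V_{ii}$ for $V\succ0$, we get
$$c\sum_{i:t_i\ge0}\min(1,D_i/n)\le\bar T_k\le C\sum_i\min(1,D_i/n),\tag{5}$$
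where the $t_i$ are i.i.d. $\mathcal N(0,\beta)$.

If $\beta<1$, then $\mathbb ED_1<\infty$, so Markov's inequality gives $\bar T_k\le Cd/n$. The bound $\bar T_k\ge d^2/(md+k)$ matches it.

Suppose $\beta>1$, and let $q(y)=\mathbb P(D_1>y)$. For $y\ge2$, the solution $t\ge0$ of $(1+t)^3e^{t^2/2}=y$ has $1+t\asymp\sqrt{\log y}$. The Gaussian tail estimate gives
$$q(y)\asymp\frac{e^{-t^2/(2\beta)}}{1+t}\asymp\Big(\frac{(\log y)^\nu}{y}\Big)^{1/\beta}.$$
Since $1/\beta<1$, we obtain $\mathbb E\min(D_1,y)=\int_0^yq\le Cyq(y)$. For each fixed $\Lambda>0$ and large $d$, we also have $d\,q(\Lambda n_*)\asymp\Lambda^{-1/\beta}$, with constants independent of $\Lambda$. Now fix $\Lambda$ large in terms of $\delta$.

For $n\le n_*$, the right side of (5) has expectation at most $Cd\,q(n)\le CR_k$. For $n>n_*$, all $D_i$ are at most $\Lambda n_*$ with high probability, and $\mathbb E\sum_i\min(D_i,\Lambda n_*)\le Cn_*$. Markov's inequality gives the upper bound in both cases.

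For the lower bound, let $y=\min(n,n_*/\Lambda)$. The number of indices with $t_i\ge0$ and $D_i>y$ is binomial, with mean $d\,q(y)/2\ge c\Lambda^{1/\beta}$. By Chebyshev's inequality, it is at least half its mean with high probability. The left side of (5) is then at least $c\,d\,q(y)\,y/n\ge cR_k$. ∎

### A.3 Proofs of the Lemmas

*Proof of Lemma 1.* Cauchy–Schwarz gives $T_k\ge d^2/\operatorname{tr}V_k\ge d^2/(md+k)$. Next,
$$\hat z_k-z^*=-mV_k^{-1}z^*+V_k^{-1}\sum_s\epsilon_s\Psi(\theta_s).$$
In the fixed model, the first term has norm at most $m\|z^*\|T_k$. Given the queries, the second has mean squared norm at most $\sigma^2T_k$, so Markov's inequality applies.

In the Bayesian model, an adaptive rule multiplies the likelihood by a factor independent of $z^*$. The posterior is therefore still $\mathcal N(\hat z_k,\sigma^2V_k^{-1})$. Conditionally on the data, Markov's inequality gives the upper bound. Anderson's inequality and (1) give the lower bound. ∎

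*Proof of Lemma 2.* The sequence $\gamma_k$ is nonincreasing and at most $1/m$. The determinant lemma and the AM–GM inequality give
$$\frac{k\gamma_{2k}}{2+1/m}\le k\log(1+\gamma_{2k}/2)\le\log\frac{\det V_{2k}}{\det V_k}\le d\log(1+k\gamma_k/d).$$
Thus $u_k=k\gamma_k/d$ satisfies $u_{2k}\le b\log(1+u_k)\le b\sqrt{u_k}$, where $b=4+2/m$. Since $u_1\le b^2$, induction gives $u_k\le b^2$ at powers of two. Monotonicity gives $\gamma_k\le2b^2d/k$ for all $k$. ∎

*Proof of Lemma 3.* Let $\lambda=rd/2$, and let $\mu$ be a global maximizer of
$$\Phi(u)=\log\sum_{x\in\mathcal X}e^{2\lambda\langle u,x\rangle}-\lambda\|u\|^2.$$
Give $x$ probability proportional to $e^{2\lambda\langle\mu,x\rangle}$. Stationarity gives $\mathbb Ex=\mu$. The inequality $\Phi(\mu+u)\le\Phi(\mu)$ reads
$$\mathbb Ee^{2\lambda\langle u,x-\mu\rangle}\le e^{\lambda\|u\|^2}.$$
Hence $\mathbb P(|\langle u,x-\mu\rangle|>t)\le2e^{-\lambda t^2}$ for $\|u\|\le1$.

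Take $\rho=\|\mu\|^2$ and $a=\mu/\|\mu\|$, with any unit $a$ if $\mu=0$. Since $\langle x,x'\rangle-\rho=\langle x,x'-\mu\rangle+\langle x-\mu,\mu\rangle$, the choice $t=d^{-1/4}$ gives (3).

It remains to bound $\rho$. Each $x$ has probability
$$\exp\big(2\lambda\langle\mu,x\rangle-\lambda\|\mu\|^2-\Phi(\mu)\big)\le e^{\lambda-\Phi(0)}\le e^{-rd/2}.$$
For large $d$, two independent draws thus differ with probability at least $1/2$. So $1-\rho=\frac12\mathbb E\|x-x'\|^2\ge r^2/4$. ∎

*Proof of Lemma 4.* Condition on $\zeta$ with $\max_i|\zeta_i|\le2\sqrt{\log d}$, an event of probability $1-o(1)$. Then $1\le D_i\le d^{K_0}$ for a constant $K_0\ge1$.

Let $\Omega$ be the set where the first two conditions of (3) hold. Write $\int_\Omega$ for integration against the law of $x$. On $\Omega$, decompose $x=\langle x,a\rangle a+s(x)U(x)$, where $U(x)\perp a$ is a unit vector and $s(x)>0$. With $s=\sqrt{1-\rho}$ and $Z_i(x)=\langle w_i,U(x)\rangle$, we have
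$$\langle w_i,x\rangle=s(x)\big(Z_i(x)-t_i(x)\big),\qquad s(x)=s+\mathcal O(d^{-1/4}),\qquad t_i(x)=t_i+\mathcal O(d^{-1/5}).$$
The $Z_i$ are independent centered Gaussian processes with covariance $u(x,x')=\langle U(x),U(x')\rangle$. By (3), for every fixed $j$,
$$\iint_{\Omega^2}|u|^j\le C_jd^{-j/4}.\tag{6}$$
Let $\mathcal N(y)$ denote the standard normal density. Its orthonormal Hermite polynomials $P_j$ satisfy $\mathbb EP_j(Z_i(x))P_l(Z_i(x'))=\mathbf 1_{j=l}\,u(x,x')^j$.

**Step 1: concentration of averages.** Fix a constant $K$. Suppose a deterministic measurable function $F_x(y)$ vanishes for $|y|>K\sqrt{\log d}$, and satisfies $|F_x|\le d^K$ and $\int|F_x|\mathcal N\le K$. We claim that $Y=\int_\Omega F_x(Z_i(x))$ obeys
$$\mathbb P(|Y-\mathbb EY|>1/4)\le Cd^{-2}.\tag{7}$$
Expand each $F_x$ in Hermite polynomials. Write $Y-\mathbb EY=Y_1+Y_2$, where $Y_1$ contains the degrees $1\le j<j_0=\lceil8K+8\rceil$ and $Y_2$ contains the higher degrees. By Cauchy–Schwarz on the coefficients and (6),
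$$\mathbb EY_2^2\le d^{2K}\iint_{\Omega^2}|u|^{j_0}\le Cd^{-2}.$$
The support and integral conditions bound each coefficient of degree $j<j_0$ by $C(\log d)^{j/2}$. Hence $\mathbb EY_1^2\le C(\log d)^{j_0}d^{-1/4}\le Cd^{-1/5}$. Since $Y_1$ is a Gaussian polynomial of bounded degree, hypercontractivity gives $\mathbb EY_1^{20}\le Cd^{-2}$. Markov's inequality proves (7).

**Step 2: a test function for each neuron.** In case (a), let $\mathcal I=\{i:|\zeta_i|\le B\}$ and $\tau_i=E_i=1$. In case (b), let $\mathcal I$ contain all indices, with $\tau_i=1+|t_i|$ and $E_i=D_i$. In both cases, $\tau_i\phi(y/\tau_i)=\phi(y)$.

Fix an integer $J\ge16K_0+28$. A Lipschitz polynomial is affine, so on some interval $[-b,b]$ the function $\phi$ is not a polynomial of degree below $J$. Project those polynomials out of $\phi$ in $L^2[-b,b]$ and rescale. This gives a bounded function $\eta$, supported on $[-b,b]$, with
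$$\int\eta\phi=1,\qquad\int\eta(y)y^j\,dy=0\quad(0\le j<J).$$
For $i\in\mathcal I$, define
$$\psi_i(y)=\frac{s\tau_i^2\,\eta\big(s\tau_i(y-t_i)\big)}{\mathcal N(y)},\qquad g_i(x)=\mathbf 1_\Omega(x)\,\psi_i(Z_i(x)).$$
The Hermite coefficients of $\psi_i$ vanish below degree $J$. On its support, $|y-t_i|\le C/\tau_i$ and $\mathcal N(y)\asymp e^{-t_i^2/2}$. Thus $|\psi_i|\le CE_i$ and $\int\psi_i^2\mathcal N\le CE_i$.

Write $f_i(x)=\phi(\langle w_i,x\rangle)$ for every $i$. For $F_x(y)=\psi_i(y)\phi(s(x)(y-t_i(x)))$, the substitution $\xi=s\tau_i(y-t_i)$ gives
$$\int F_x\,\mathcal N=\int\eta(\xi)\,\phi(\xi+o(1))\,d\xi=1+o(1),$$
uniformly in $i\in\mathcal I$ and $x\in\Omega$. The same substitution gives $\int|F_x|\mathcal N\le C$. Apply (7) to this function and to $\psi_i^2/E_i$. With probability $1-o(1)$, all $i\in\mathcal I$ satisfy
$$\mathbb E_xg_if_i\ge\tfrac12,\qquad\mathbb E_xg_i^2\le CE_i.\tag{8}$$

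**Step 3: cross terms.** The covariance of $g_i$ is bounded in absolute value by $CE_i|u|^J$. Let $h$ be $f_l$ or $g_l$ with $l\ne i$, so that $h$ is independent of $g_i$. Cauchy–Schwarz and (6) give
$$\mathbb E\Big(\int_\Omega g_ih\Big)^2\le CE_i\Big(\iint_{\Omega^2}|u|^{2J}\Big)^{1/2}\,\mathbb E\int_\Omega h^2\le Cd^{2K_0-J/4}.$$
By Markov's inequality and a union bound, all these cross terms have absolute value at most $d^{-K_0-2}$, except with probability $Cd^{4K_0+6-J/4}\le C/d$.

For $v\in\mathbb R^d$, put
$$f=\sum_iv_if_i,\qquad g=\sum_{i\in\mathcal I}\frac{v_ig_i}{E_i},\qquad Q=\sum_{i\in\mathcal I}\frac{v_i^2}{E_i}.$$
For $0<\varepsilon\le1$, (8) and $\|v\|_1^2\le d\|v\|^2$ yield
$$v^{\rm T}Mv=\mathbb E_xf^2\ge2\varepsilon\,\mathbb E_xfg-\varepsilon^2\,\mathbb E_xg^2\ge(\varepsilon-C\varepsilon^2)Q-3d^{-K_0-1}\|v\|^2.$$
A small constant $\varepsilon$ proves (a). It also proves the lower bound in (b), where $Q\ge d^{-K_0}\|v\|^2$ absorbs the last term.

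**Step 4: the upper bound in (b).** Suppose $t_i\ge0$. On $\Omega$, we have $f_i\le(Z_i-t_i(x))_+$. For a large constant $K$, the contribution to $M_{ii}$ from $x\notin\Omega$ or $Z_i(x)>K\sqrt{\log d}$ has expectation at most $d^{-K_0-2}$. With probability $1-o(1)$, it is therefore at most $d^{-K_0}\le1/D_i$ for all such $i$.

For the rest, use $F_x(y)=D_i(y-t_i(x))_+^2\mathbf 1\{y\le K\sqrt{\log d}\}$. With $t=t_i(x)\ge-1$,
$$\int(y-t)_+^2\,\mathcal N(y)\,dy=\mathcal N(t)\int_0^\infty\xi^2e^{-t\xi-\xi^2/2}\,d\xi\le\frac{Ce^{-t^2/2}}{(1+|t|)^3}\le\frac C{D_i}.$$
Thus (7) applies, after enlarging its constant. A union bound gives $M_{ii}\le C/D_i$ for all $i$ with $t_i\ge0$. ∎

*Proof of Lemma 5.* For each unit $x$, we have $\mathbb P(\|Wx\|>3\sqrt d)\le e^{-2d}$. A union bound and the Lipschitz property of $\phi$ give the norm bound.

Let $\omega(v)=\max_{x\in\mathcal X}|\langle v,\phi(Wx)\rangle|$, and fix a unit vector $v$. The function $\chi(y)=\phi(y)-\phi(-y)$ is odd, and its inverse is $1/c_\phi$-Lipschitz. Symmetry of the rows, contraction and Sudakov's inequality give
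$$\begin{aligned}2\,\mathbb E\omega(v)&\ge\mathbb E\max_x\sum_iv_i\chi(\langle w_i,x\rangle)=\mathbb E\max_x\sum_i\xi_iv_i\chi(\langle w_i,x\rangle)\\&\ge c_\phi\,\mathbb E\max_x\Big\langle\sum_i\xi_iv_iw_i,\,x\Big\rangle\ge c\sqrt d .\end{aligned}$$
As a function of $W$, $\omega(v)$ is $\operatorname{Lip}(\phi)$-Lipschitz in Frobenius norm. Hence $\omega(v)\ge c_1\sqrt d$, except with probability $e^{-c_2d}$.

Let $\varepsilon=\min(1,c_1/(2C_0))$. The unit vectors with at most $\alpha d$ nonzero entries have an $\varepsilon$-net of size at most $(3e/(\alpha\varepsilon))^{\alpha d}$. For small $\alpha$, this is at most $e^{c_2d/2}$, so the bound holds on the whole net with probability $1-o(1)$. By the norm bound, $\omega$ is $C_0\sqrt d$-Lipschitz in $v$. Therefore $\omega(v)\ge c_1\sqrt d/2$ for all such unit vectors. ∎

*Proof of Lemma 6.* For unit $y,y'$ and a standard Gaussian vector $w$, the arc-cosine formula [7] states that $2\,\mathbb E\langle w,y\rangle_+\langle w,y'\rangle_+=\kappa(\langle y,y'\rangle)$. The function $\kappa$ is 1-Lipschitz, and $\kappa(1)=1$.

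Take two independent Gaussian inputs. At each layer, including the input, apply Bernstein's inequality to the inner product and both squared norms. Write $\rho=\rho_{L-1}$. By induction, for $0<\varepsilon\le1/2$,
$$\|x\|=\|x'\|=1,\qquad|\langle x,x'\rangle-\rho|\le C\varepsilon,\qquad\|(W_Lx)_+\|^2\ge d/4,\tag{9}$$
except with probability $Ce^{-cd\varepsilon^2}$ over the inputs and weights.

For richness, fix $\varepsilon$ with $C\varepsilon\le(1-\rho)/2$, and draw $\lceil e^{rd}\rceil$ inputs. For small $r$, a union bound shows that their normalized outputs have pairwise distance at least $\sqrt{1-\rho}\ge r$ with probability $1-o(1)$. By positive homogeneity, these unit vectors lie in the image of $h_{L-1}$.

Next take $\varepsilon=d^{-1/4}$. By Markov's inequality, for weights outside a set of probability $o(1)$, each part of (9) fails with conditional probability at most $Ce^{-c\sqrt d}$. The first two parts involve only the first $L-1$ layers.

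It remains to find an axis. For $L=1$, any unit vector works, by concentration on the sphere. For $L\ge2$, we have $\rho>0$, and $\mu=\mathbb Ex$ satisfies $\|\mu\|^2=\mathbb E\langle x,x'\rangle=\rho+\mathcal O(\varepsilon)$. Outside a set of $x$ of probability $Cde^{-c\sqrt d}$, the overlap bound fails with probability at most $1/d$ over $x'$. For these $x$, we get $\langle x,\mu\rangle=\rho+\mathcal O(\varepsilon)$. Thus $a=\mu/\|\mu\|$ satisfies (3). ∎

*Proof of Lemma 7.* Let $\Sigma'=\Sigma/(1+1/m)$. For fixed $V\succeq mI$, the Sherman–Morrison formula gives
$$\mathbb E(V+\Psi\Psi^{\rm T})^{-1}\preceq V^{-1}-V^{-1}\Sigma'V^{-1}\preceq(V+\Sigma')^{-1}.$$
The second step uses $I-Y\preceq(I+Y)^{-1}$ for $Y\succeq0$. Replacing the $k$ independent summands one at a time yields $\mathbb EV_k^{-1}\preceq(mI+k\Sigma')^{-1}$, which proves the first claim.

With $\bar V=mI+k\Sigma$, Cauchy–Schwarz gives $\bar T_k^2/T_k\le\operatorname{tr}(\bar V^{-1}V_k\bar V^{-1})$. The right side has expectation $\bar T_k$, which proves the second. ∎

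*Proof of Lemma 8.* Rotate and rescale so that $A=\operatorname{diag}(a_i)$ and $\lambda_j(A)=1$. Let $g_i$ be the columns of $W$, and define
$$B=\sum_ia_ig_ig_i^{\rm T},\qquad B_i=B-a_ig_ig_i^{\rm T},\qquad P_i(t)=t(B_i+tI)^{-1}.$$
Put $\lambda=\lambda_j(B)$ and $\xi_i=g_i^{\rm T}P_i(\lambda)g_i$. Applying Sherman–Morrison to $d-j=\sum_ia_ig_i^{\rm T}(B+\lambda I)^{-1}g_i$ gives
$$\sum_i\frac1{1+a_i\xi_i/\lambda}=j=\sum_i\frac1{1+a_i}.$$
The function $1/(1+a_iy)$ is convex in $y$ and concave in $1/y$. Its tangent lines at $y=1$ therefore give
$$\lambda\le\sum_i\pi_i\xi_i,\qquad\frac1\lambda\le\sum_i\frac{\pi_i}{\xi_i},\tag{10}$$
where the deterministic weights $\pi_i\propto a_i/(1+a_i)^2$ sum to one.

The difference $P_i(\lambda)-\lambda(B+\lambda I)^{-1}$ is positive semidefinite, has rank one, and has norm at most one. So $j\le\operatorname{tr}P_i(\lambda)\le j+1$, that is, $\lambda_j(B_i)\le\lambda\le\lambda_{j+1}(B_i)$. Since $P_i(t)$ increases with $t$,
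$$g_i^{\rm T}P_i(\lambda_j(B_i))\,g_i\le\xi_i\le g_i^{\rm T}P_i(\lambda_{j+1}(B_i))\,g_i.$$
The two outer matrices are independent of $g_i$, lie between $0$ and $I$, and have traces $j$ and $j+1$. Hence $\mathbb E\xi_i\le j+1$, and (2) gives $\mathbb E\xi_i^{-1}\le1/(j-2)$. Taking expectations in (10) completes the proof. ∎
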